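# NCT: Noise-Cascade Tuning and the $n^{3/4}$ Limit of Black-Box Hyperparameter Selection for MAP Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well the weight of a MAP denoiser can be tuned from one noisy image when the prior is arbitrary and is available as a black box. The image has $n$ pixels and norm $O(\sqrt n)$, and the noise is standard Gaussian. Regret is the excess expected squared error over the best weight in a given grid. Every tuner that makes $q\le \exp(n^{1/5})$ calls to the prior and to an exact MAP solver has worst-case regret $\Omega(n^{3/4}/\log(nq))$, already on a two-point grid. A new method, noise-cascade tuning (NCT), attains $O(n^{3/4}\sqrt{\log(Kn)})$ on $K$ weights with at most $K\sqrt n$ solver calls. Every rule that reads only the regularization path of the observed image, such as the entropy-preserving criterion of COEP, has worst-case regret $\Omega(n)$.

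## 1 Introduction

Given a noisy image $y=\theta+e$ with $e\sim\mathcal N(0,I_n)$, and a prior $p\propto e^{-g}$ on a bounded set $\mathcal X$ of images, MAP denoising returns

$$\hat x_\lambda(y)\in\arg\min_{x\in\mathcal X}\ \tfrac12\|y-x\|^2+\lambda g(x). \tag{1}$$

When the prior is a deep generative model (Whang et al., 2021), $g$ is nonconvex and $\hat x_\lambda$ can be discontinuous in both $y$ and $\lambda$. The image $\theta$ need not come from the prior, so $\lambda$ has to be tuned, and no ground truth is available for doing so.

Liu et al. (2022) automate this step in COEP. Their entropy-preserving criterion selects the $\lambda$ at which the residual $y-\hat x_\lambda(y)$ has the entropy of the noise. They give no bound on the error of the resulting image. In their denoising experiment on test images it is about 1.6 dB below the best grid search that uses the ground truth. This suggests two questions.

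**Question 1.** Can a better statistic of the residuals, or of the whole regularization path, close such a gap for every prior?

**Question 2.** How small can the gap be made by any tuner that uses the solver and the prior as black boxes?

We measure the gap by the regret in expected squared error against the best weight in a grid. For $\mathcal X$ a ball of radius $2\sqrt n$, we show the following.

- No black-box tuner with polynomially many calls has worst-case regret $o(n^{3/4}/\log n)$, even with an exact global solver (Theorem 1).
- NCT has regret at most $23\,n^{3/4}\sqrt{\log(Kn)}$ on a grid of $K$ weights. The bound holds for arbitrary reconstruction maps into $\mathcal X$ (Theorem 2).
- The answer to Question 1 is no. Rules that see only the path of the observed image have worst-case regret of order $n$, even for convex quadratic $g$ (Theorem 3).

When the best risk is of order $n$, these rates say that path-based tuning can lose a constant number of decibels, and that the optimal black-box loss is $n^{-1/4+o(1)}$ dB.

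Section 2 reviews earlier work. Section 3 describes the model, the algorithm and the hard priors. Section 4 states the theorems, and Section 5 lists open problems. Full proofs are in Appendix A.

## 2 Related Works

### 2.1 Tuning for Inverse Problems

Under Gaussian noise the entropy-preserving criterion reads $\|y-\hat x_\lambda(y)\|^2=n$. This is the discrepancy principle of Morozov (1966), which is known to oversmooth for linear methods (Hall and Titterington, 1987). Theorem 3 shows that a linear loss is shared by all rules based on the path.

The main alternative is Stein's unbiased risk estimate, SURE (Stein, 1981; Ramani et al., 2008). Bellec and Zhang (2021) prove oracle inequalities for SURE tuning of Lipschitz estimators. For convex $g$ the map $\hat x_\lambda$ is 1-Lipschitz, and their variance identity gives regret $O(\sqrt{Kn})$. SURE is in general biased for discontinuous maps, and Theorem 1 shows that no black-box method recovers the rate $\sqrt n$ for nonconvex priors.

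### 2.2 Selection among Arbitrary Estimators

Sharp oracle inequalities are known for fixed vectors (Goldenshluger, 2009), projections (Leung and Barron, 2006) and affine maps (Dalalyan and Salmon, 2012). Baraud et al. (2014) allow arbitrary estimators, but their bound has a multiplicative constant and depends on approximation by prescribed linear spaces.

The closest methods split $y$ into independent parts $y+\sqrt\delta z$ and $y-z/\sqrt\delta$ (Tian, 2020; Oliveira et al., 2024; Liu, Panigrahi and Soloff, 2024). They estimate the risk at the larger noise variance $1+\delta$. In our setting one split has validation error $O(\sqrt{n/\delta})$ and bias $O(\delta n^{3/2})$. Balancing the two gives regret $O(n^{5/6})$ for fixed $K$, provided one outputs the reconstruction of the noisier copy. NCT combines this split with the fixed-share update of Herbster and Warmuth (1998). It improves the exponent to $3/4$ and outputs a reconstruction of $y$ itself.

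Our hard priors use $e^{\Theta(\sqrt n)}$ random directions. This scale comes from the convex bodies of maximal Gaussian surface area of Nazarov (2003), which Chen et al. (2025) used for query lower bounds in convexity testing. We know of no earlier lower bound of order $n^{3/4}$ for tuning, and of no earlier matching upper bound for arbitrary maps.

## 3 Methodology

### 3.1 Preliminaries

Let $\mathcal X=\{x\in\mathbb R^n:\|x\|\le2\sqrt n\}$, and write $\hat u=u/\|u\|$ for a nonzero vector $u$. An *instance* consists of an image $\theta\in\mathcal X$, a smooth function $g$ on $\mathcal X$, and a *solver*, which is a measurable choice of global minimizer in (1) for all $y$ and $\lambda\ge0$.

A *tuner* is a randomized algorithm that receives $y$ and returns a weight $\hat\lambda\ge0$. Its regret against a finite grid $\Lambda$ is

$$\mathrm{Reg}=\mathbb E\|\hat x_{\hat\lambda}(y)-\theta\|^2-\min_{\lambda\in\Lambda}\mathbb E\|\hat x_\lambda(y)-\theta\|^2. \tag{2}$$

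The expectations are over the noise and the tuner's randomness. The tuner may return a weight outside $\Lambda$.

### 3.2 Noise-Cascade Tuning

NCT builds a sequence of increasingly noisy copies of $y$ and then walks back toward $y$. At each step it reconstructs from one copy, scores the reconstructions on the next cleaner copy, and updates a distribution over the grid.

> **Algorithm 1** Noise-cascade tuning
>
> **Input:** $y$ and the grid $\lambda_1,\dots,\lambda_K$.
>
> 1. Set $\delta=1/n$, $\rho=n^{-1/2}$, $\eta=\frac16 n^{-1/4}\sqrt{\log(Kn)}$ and $w=(1/K,\dots,1/K)$.
> 2. Draw $T$ uniformly from $\{0,\dots,\lceil\sqrt n\rceil-1\}$.
> 3. Set $y_0=y$ and $y_k=y_{k-1}+\sqrt\delta z_k$ for $k=1,\dots,T$, with independent $z_k\sim\mathcal N(0,I)$.
> 4. For $k=T,T-1,\dots,1$:
>    - compute $x_j=\hat x_{\lambda_j}(y_k)$ and $\ell_j=\delta\|x_j\|^2-2\langle x_j,\ y_{k-1}-y_k+\delta y_k\rangle$ for all $j$;
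>    - update $w_j\leftarrow(1-\rho)\dfrac{w_je^{-\eta\ell_j}}{\sum_i w_ie^{-\eta\ell_i}}+\dfrac\rho K$ for all $j$.
> 5. **Return** $\lambda_j$ with probability $w_j$.

The update does not depend on $k$, and no weight falls below $\rho/K$. These two properties let us bound the regret of the last iterate.

### 3.3 Hard Priors

Given a budget of $q$ calls, set

$$H=\log(nq),\qquad t=n^{1/4},\qquad \tau=t/H,\qquad \alpha=(t-\tau)\sqrt{12/n},\qquad \beta=\alpha^2/4\le 3/t^2 .$$

Let $\Psi$ be the upper tail of the standard normal law, and put $M=1/\Psi(t)$ and $M'=1/\Psi(\tau)$. Let $\gamma=\mathcal N(0,I_n)$.

Draw $\theta\sim\mathcal N(0,I/3)$ and a uniform label $b\in\{1,2\}$. Given $\theta$, draw three independent Poisson point processes on $\mathbb R^n$:

- two *background* processes $N_1,N_2$, each with intensity $M\gamma$;
- a *planted* process $\Pi$ with intensity $\nu_\theta=M'\,\mathcal N(\alpha\theta,(1-\beta)I)$.

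The two *layers* are $S_b=N_b\cup\Pi$ and $S_{3-b}=N_{3-b}$. Their radii and depths are

$$R_1=\tfrac12\sqrt n,\qquad R_2=R_1+24,\qquad A_1=2n,\qquad A_2=2n+8\sqrt n .$$

Fix a smooth nonincreasing $h:[0,\infty)\to[0,1]$ that equals 1 near 0 and vanishes on $[1,\infty)$. Define

$$g(x)=-\max_{j\in\{1,2\}}\ \max_{u\in S_j}\ A_j\,h\big(\|x-R_j\hat u\|\big). \tag{3}$$

We call the closed unit ball around $R_j\hat u$ a *well* of layer $j$. With high probability, the weight $\lambda=j$ sends $y$ into the nearest well of layer $j$. Planted wells lean toward $\theta$, so $\lambda=b$ is the better weight.

## 4 Theoretical Analysis

**Assumption 1** (bounded images and Gaussian noise). The image $\theta$ lies in $\mathcal X$, and $y=\theta+e$ with $e\sim\mathcal N(0,I_n)$.

**Assumption 2** (black-box access). The tuner makes at most $q$ adaptive calls. Each call returns one of the following:

- $\hat x_\lambda(y')$, for any chosen $y'\in\mathbb R^n$ and $\lambda\ge0$;
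- the value and all derivatives of $g$ at a chosen point;
- a sample from $p$.

Here $g=-\log p$ up to an unknown additive constant. The tuner's own computation is unrestricted.

Our main result is the following lower bound.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $1\le q\le\exp(n^{1/5})$. Under Assumptions 1 and 2, every tuner has an instance on which its regret against $\Lambda=\{1,2\}$ satisfies*

$$\mathrm{Reg}\ \ge\ \frac{c\,n^{3/4}}{\log(nq)} .$$

*In this instance $g$ is infinitely differentiable and $\nabla g$ is $O(n)$-Lipschitz.*

The next result shows that the exponent is optimal.

**Theorem 2.** *Let $n\ge4$ and let Assumption 1 hold. For any measurable maps $\hat x_{\lambda_1},\dots,\hat x_{\lambda_K}:\mathbb R^n\to\mathcal X$, Algorithm 1 evaluates these maps at most $K\sqrt n$ times in total, and*

$$\mathrm{Reg}\ \le\ 23\,n^{3/4}\sqrt{\log(Kn)} .$$

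Thus the minimax regret is $n^{3/4+o(1)}$ whenever $\Lambda\supseteq\{1,2\}$ and $K\sqrt n\le q\le\mathrm{poly}(n)$. The last result shows that a tuner has to look beyond the path of the observed image.

**Theorem 3.** *There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ under Assumption 1. Suppose a tuner sees only $y$, the path $(\hat x_\lambda(y))_{\lambda\ge0}$, and the values of $g$ and $\nabla g$ on that path. Then there is an instance with convex quadratic $g$ on which its regret against $\Lambda=\{0,n\}$ is at least $cn$.*

**Remark 1.** (i) The entropy-preserving criterion is a function of the path, so Theorem 3 applies to it.

(ii) Theorem 2 does not use (1). It covers inexact solvers, and any existing tuning rule can be included as one of the $K$ maps.

(iii) An expert who sees $\theta$ and picks the best grid reconstruction for each noise realization is a stronger benchmark than the one in (2). Theorems 1 and 3 therefore hold against this expert too. Theorem 2 is proved only for (2).

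(iv) The priors (3) have discontinuous paths. They violate the Lipschitz-path assumption under which Liu et al. (2022) analyze their optimizer. The constants in Theorem 1 are not optimized, and it should be read as an asymptotic statement.

We outline why the exponent in Theorem 1 is $3/4$. The nearest background well has inner product about $t$ with the direction of $y$. With probability of order $1/H$, a planted well is slightly nearer but looks like a background well, and choosing it lowers the error by order $t\sqrt n$. To recognize it, the tuner has to find further planted wells. Given $y$, two planted points have correlation $\beta\asymp t^2/n$. Knowing one of them increases the squared norm of the mean of the others by order $\beta^2n\asymp t^4/n$. This stays bounded up to $t\asymp n^{1/4}$, where the gain is $n^{3/4}$.

## 5 Conclusion

For Gaussian denoising of bounded images with arbitrary black-box priors, the regret of automatic tuning can be reduced from order $n$ to $n^{3/4+o(1)}$, and no further with polynomially many calls.

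Several questions remain. Our bounds differ by a factor of order $\log^{3/2}n$ for polynomial $K$ and $q$. Theorem 1 does not cover a tuner that inspects all of $g$, or the network that defines it. We also do not know the optimal regret against the expert of Remark 1(iii), or against a continuum of weights.

## A Omitted Proofs

### A.1 Proof of Theorem 1

Throughout, $n$ is large and $c,C$ are positive absolute constants that may change from line to line. The range of $q$ gives $\log n\le H\le2n^{1/5}$. Hence $n^{1/20}/2\le\tau\le t/\log n$ and $M'\le M\le e^{\sqrt n}$.

Besides standard Gaussian concentration, we use four facts.

- **Tails.** For $x\ge1$, $\Psi(x)$ is within constant factors of $e^{-x^2/2}/x$. For $x,s\ge0$,
$$\Psi(x+s)\le e^{-xs}\Psi(x),\qquad \Psi(x-s)\ge e^{xs-s^2/2}\Psi(x). \tag{4}$$
- **Caps** (Ball, 1997). If $u\sim\gamma$, $\omega$ is a unit vector and $\varepsilon\ge0$, then $\mathbb P(\langle\hat u,\omega\rangle\ge\varepsilon)\le e^{-n\varepsilon^2/2}$.
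- **Mecke's formula** (Last and Penrose, 2018, Theorem 4.1). For a Poisson process $N$ with intensity $\mu$ and measurable $F\ge0$, $\ \mathbb E\sum_{u\in N}F(u,N)=\mathbb E\int F(u,N\cup\{u\})\,\mu(du)$.
- **Nets** (Blumer et al., 1989). Let $\varepsilon,\varepsilon'\le1/2$. With probability at least $1-\varepsilon'$, an i.i.d. sample of size at least $C\varepsilon^{-1}(n\log(1/\varepsilon)+\log(1/\varepsilon'))$ from a distribution on $\mathbb R^n$ meets every open halfspace of probability at least $\varepsilon$.

**Admissible instances.** Call an outcome of the construction in Section 3.3 *admissible* if $\theta\in\mathcal X$, both layers are nonempty, there are at most $e^n$ wells, and the wells are pairwise disjoint. Then $g$ is smooth and $\nabla g$ is $O(n)$-Lipschitz.

Admissibility fails with probability $O(n^{-2})$. Only disjointness needs an argument. Wells of different layers never meet, since the radii differ by 24. Given $\theta\in\mathcal X$, each point $u$ is Gaussian with mean of norm at most $7t$ and covariance $I$ or $(1-\beta)I$. So $\mathbb P(\|\hat u-\omega\|\le1/2)\le e^{-cn}$ for each fixed unit vector $\omega$. The expected number of intersecting pairs is therefore at most $2(M+M')^2e^{-cn}$.

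When a layer or a background process is empty, the quantities that refer to its points are given arbitrary fixed values.

**Reduction to probes.** A *probe* in a direction $v\neq0$ returns, for each $j$, the point of $S_j$ that maximizes $\langle\hat u,v\rangle$, with ties broken lexicographically. It identifies the well of each layer nearest to $v$. For the input $v=0$ we probe a fixed direction. On an admissible instance, each kind of call can be answered with at most one probe.

- The value and derivatives of $g$ at $x$ depend only on the nearest well of each layer.
- For a solver call $(y',\lambda)$, consider a well of layer $j$ whose center is at distance $d$ from $y'$. The minimum of the objective over it is
$$G_j(d)=\min_{0\le s\le1}\big[\tfrac12(d-s)^2-\lambda A_jh(s)\big].$$
This is nondecreasing in $d$ because $h$ is nonincreasing. So a global minimizer is either the projection of $y'$ onto $\mathcal X$ or a point in the nearest well of one of the layers. We let the solver choose among these by a fixed rule.
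- The $p$-mass of the wells is at most $e^ne^{3n}(2\sqrt n)^{-n}\le e^{-n}$, and $p$ is constant elsewhere. Replacing all samples by uniform samples on $\mathcal X$ changes the regret by $O(nqe^{-n})=o(1)$.

We may thus assume that the tuner makes at most $q$ probes, after one extra first probe in the direction $y$. In this form its run is defined on inadmissible outcomes too.

Let $u_j$ be the point of layer $j$ returned by the first probe. Let $\mathrm{Miss}_j$ be the event that $\hat x_{\hat\lambda}(y)$ is not in the well around $R_j\hat u_j$. This event is determined by the run, and at least one of $\mathrm{Miss}_1,\mathrm{Miss}_2$ always occurs. Put

$$\Delta=\|\hat x_{\hat\lambda}(y)-\theta\|^2-\|\hat x_b(y)-\theta\|^2 .$$

Since $|\Delta|\le(2\sqrt n+\|\theta\|)^2$, any event of probability $O(n^{-2})$ contributes $O(1)$ to $\mathbb E\Delta$, by Cauchy–Schwarz. The instance is independent of the noise, and its regret is at least the conditional mean of $\Delta$. It therefore suffices to prove $\mathbb E\Delta\ge cn^{3/4}/H$.

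**Scores.** Write $\theta=y/4+\xi$. Then $y\sim\mathcal N(0,\frac43I)$, and $\xi\sim\mathcal N(0,I/4)$ is independent of $y$. Define the *score* of a point as $\kappa(u)=\sqrt n\langle\hat u,\hat y\rangle$.

Let $0\le x\le t$. Suppose that $\langle u,\hat y\rangle\ge x$ and that the component of $u$ orthogonal to $y$ has squared norm at most $n$. Then $\kappa(u)\ge x/\sqrt{1+x^2/n}\ge x-1/(2t)$. Such points have $\gamma$-measure at least $\Psi(x)/2$. Together with the cap bound, this gives

$$\mathbb P\Big(\max_{N_j}\kappa<x-\tfrac1{2t}\Big)\le e^{-\Psi(x)/(2\Psi(t))},\qquad \mathbb P\Big(\max_{N_j}\kappa>t+1\Big)\le Me^{-(t+1)^2/2}\le Cte^{-t}. \tag{5}$$

We prove three lemmas. The first shows that missing a planted well is costly.

**Lemma 1.** $\ \mathbb E\Delta\ge\frac12n^{3/4}\,\mathbb P(u_b\in\Pi,\ \mathrm{Miss}_b)-C\sqrt n$.

*Proof.* With probability $1-O(n^{-2})$ all of the following hold.

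(a) The quantities $\|\theta\|^2,\|e\|^2,\|y\|^2,\|\xi\|^2,\langle\theta,\xi\rangle$ are within $\sqrt n\log n$ of $n/3,\ n,\ 4n/3,\ n/4,\ n/4$ respectively, and $|\langle\xi,\hat y\rangle|\le\log n$.

(b) The largest score in each $N_j$ lies in $[t-1,t+1]$.

(c) Every $u\in\Pi$ has $\kappa(u)\le t+1$ and $\langle\hat u,\xi\rangle\ge t/2$.

Item (a) is standard. Item (b) follows from (5) with $x=t-1/2$, and (4).

For (c), fix $\theta$ and $y$ satisfying (a), and write a planted point as $u=\alpha\theta+\sqrt{1-\beta}\,z$. Then $\mathbb E\|u\|=\sqrt n+O(1)$ and $\alpha\langle\theta,\hat y\rangle=t-\tau+o(1)$. Hence

$$\mathbb P\big(\big|\|u\|-\sqrt n\big|>3\tau\big)\le2e^{-2\tau^2},\qquad \mathbb P\big(\langle z,\xi\rangle<-2\tau\|\xi\|\big)\le e^{-2\tau^2},$$

$$\mathbb P\big(\langle u,\hat y\rangle>t+\tfrac12\big)\le\Psi(\tau+\tfrac14)\le e^{-\tau/4}/M' .$$

Since $M'\le C\tau e^{\tau^2/2}$, the expected number of planted points with one of these three properties is $O(n^{-2})$. Any other planted point satisfies

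$$\kappa(u)\le\frac{t+1/2}{1-3\tau/\sqrt n}\le t+1,\qquad \langle u,\xi\rangle\ge\Big(\frac{\sqrt3}2-o(1)\Big)t\sqrt n ,$$

where the first bound uses $t\tau/\sqrt n=1/H\to0$. This proves (c).

Assume (a)–(c) from now on. Then $y\in\mathcal X$ and $\kappa(u_j)\in[t-1,t+1]$ for both $j$. The distances $d_j=\|y-R_j\hat u_j\|$ satisfy $d_j^2\le1.6n$, and

$$\tfrac12(d_2^2-d_1^2)=12\sqrt n+288-\frac{\|y\|}{\sqrt n}\big(R_2\kappa(u_2)-R_1\kappa(u_1)\big)$$

is within $1.2\sqrt n$ of $12\sqrt n$. Also $G_j(d_j)$ lies between $\frac12d_j^2-d_j-\lambda A_j$ and $\frac12d_j^2-\lambda A_j$. So $G_2(d_2)-G_1(d_1)$ is within $3\sqrt n$ of $(12-8\lambda)\sqrt n$. Both values $G_j(d_j)$ are negative for $\lambda\ge1$, while the objective is nonnegative outside the wells. Hence $\hat x_j(y)$ lies in the well around $R_j\hat u_j$, for $j=1,2$.

Put $B=\|\theta\|^2+n/4-t\|y\|/4\le0.6n$. Every $x$ in the well around $R_j\hat u_j$ satisfies

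$$\|x-\theta\|^2=B-2R_j\langle\hat u_j,\xi\rangle+O(\sqrt n). \tag{6}$$

Let $u_j^0$ be the point of largest score in $N_j$, and let $Z=\sum_j|\langle\hat u_j^0,\xi\rangle|$. These points are independent of $\xi$, so $\mathbb EZ\le1$. Either $u_b=u_b^0$ or $u_b\in\Pi$, so (6) and (c) give

$$\|\hat x_b(y)-\theta\|^2\le B+C\sqrt n(1+Z)-\tfrac12n^{3/4}\mathbf 1\{u_b\in\Pi\}.$$

On $\mathrm{Miss}_b$, the tuner's reconstruction is either $y$, whose error exceeds $B$, or a point in the well of $u_{3-b}=u^0_{3-b}$. In both cases its error is at least $B-C\sqrt n(1+Z)$. Off $\mathrm{Miss}_b$, the two reconstructions lie in the same well and $|\Delta|\le C\sqrt n$. Taking expectations proves the lemma. ∎

The second lemma transfers the question to the *null experiment*, in which $\Pi$ is omitted and $y$ has the same law. We write $\mathbb P_0$ and $\mathbb E_0$ for it.

The *explored region* $E_j$ of a run is the union, over its probes $v$, of the cones

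$$\Big\{u:\ \langle\hat u,v\rangle\ge\max_{u'\in S_j}\langle\hat u',v\rangle\Big\}.$$

By induction on the probes, adding points outside $E_j$ to layer $j$ does not change the run. Define

$$a=\frac{\alpha y}4,\qquad r(u)=\frac{M'}{M}e^{\langle a,u\rangle-\|a\|^2/2},\qquad \bar\nu_u=M'\,\mathcal N\big(a+\beta(u-a),\,(1-\beta^2)I\big).$$

**Lemma 2.** For $j=1,2$,

$$\mathbb P(u_j\in\Pi,\ \mathrm{Miss}_j\mid b=j)\ \ge\ \mathbb E_0\Big[\mathbf 1\{N_j\neq\emptyset,\ \mathrm{Miss}_j\}\ r(u_j)\,e^{-\bar\nu_{u_j}(E_j)}\Big].$$

*Proof.* Condition on $y$, on $N_{3-j}$ and on the tuner's randomness. The run is then a function of the set $S$ used as layer $j$. Let $E(S)$ be its explored region in that layer. Let $F(u,S)$ be the indicator that the first probe returns $u$ in that layer and $\mathrm{Miss}_j$ occurs.

Mecke's formula for $\Pi$, applied given $\theta$ and $N_j$, shows that the conditional probability in question equals

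$$\mathbb E\sum_{u\in\Pi}F(u,N_j\cup\Pi)=\mathbb E\int F(u,N_j\cup\{u\}\cup\Pi)\,\nu_\theta(du).$$

Write $S^u=N_j\cup\{u\}$. With probability $e^{-\nu_\theta(E(S^u))}$, the process $\Pi$ avoids $E(S^u)$ and leaves the run on $S^u$ unchanged. So the last display is at least

$$\mathbb E\int F(u,S^u)\,e^{-\nu_\theta(E(S^u))}\,\nu_\theta(du). \tag{7}$$

We now average over $\theta\sim\mathcal N(y/4,I/4)$, which is independent of $N_j$. Let $u,u'$ be independent draws from $\nu_\theta/M'$ given $\theta$. After averaging, they are jointly Gaussian with means $a$, covariances $I$ and cross-covariance $\beta I$. This has two consequences:

- the average of $\nu_\theta$ is $M'\mathcal N(a,I)=r\cdot M\gamma$;
- for every fixed set $E$, $\ \mathbb E[\nu_\theta(E)\mid u]=M'\,\mathbb P(u'\in E\mid u)=\bar\nu_u(E)$.

By Jensen's inequality given $u$ and $N_j$, the quantity (7) is at least

$$\mathbb E\int F(u,S^u)\,e^{-\bar\nu_u(E(S^u))}\,r(u)\,M\gamma(du)=\mathbb E\sum_{u\in N_j}F(u,N_j)\,e^{-\bar\nu_u(E(N_j))}\,r(u).$$

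The equality is Mecke's formula for $N_j$. Only $u=u_j$ contributes to the sum. ∎

The third lemma shows that the right side of Lemma 2 is not small.

**Lemma 3.** With $\mathbb P_0$-probability at least $c$, both layers are nonempty and, for both $j$, $\ r(u_j)\ge c/H$ and $\bar\nu_{u_j}(E_j)\le C$.

*Proof.* Consider the following events, required for both $j$.

(i) $\big|\|y\|-\sqrt{4n/3}\big|\le1$.

(ii) $\kappa(u_j)\ge t-1/(2t)$ and $\sqrt n\le\|u_j\|\le2\sqrt n$.

(iii) $\kappa(u_j)\le t+1$.

(iv) Every cone $\{u:\langle\hat u,v\rangle>s\}$ that is disjoint from $N_j$ has $\gamma$-measure at most $n^2/M$.

Event (i) has probability at least $c$. Given $y$, the two layers are independent. In each layer the score condition in (ii) has probability at least $1-e^{-1/2}$, by (5) with $x=t$. The point $u_j$ is selected by its direction alone, so $\|u_j\|$ is an independent $\chi_n$ variable, which lies in the required range with probability at least $1/3$. Thus (i) and (ii) hold together with probability at least $c$.

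Event (iii) fails with probability $o(1)$ by (5). For (iv), apply the net theorem to the directions of the points of $N_j$, with $\varepsilon=n^2/M$ and $\varepsilon'=1/n$. The required sample size is $O(M/\sqrt n)$, and $|N_j|\ge M/2$ with probability $1-o(1)$. So all four events hold with probability at least $c$. On their intersection,

$$\big|\|a\|-(t-\tau)\big|\le1/t,\qquad t-\tfrac1{2t}\le\langle u_j,\hat y\rangle\le3t .$$

*The bound on $r$.* Since $\|a\|\le t$,

$$\langle a,u_j\rangle-\frac{\|a\|^2}2\ \ge\ \frac{t^2}2-\frac{(t-\|a\|)^2}2-\frac12\ \ge\ \frac{t^2-\tau^2}2-1 .$$

Also $M'/M=\Psi(t)/\Psi(\tau)\ge c(\tau/t)e^{-(t^2-\tau^2)/2}$. Hence $r(u_j)\ge c\tau/t=c/H$.

*The bound on $\bar\nu$.* The region $E_j$ is a union of at most $q+1$ cones. The interior of each is disjoint from $N_j$, and its boundary is $\gamma$-null. By (iv) and (4),

$$\gamma(E_j)\le(q+1)n^2\,\Psi(t)\le e^{3H}\Psi(t)\le\Psi(t-6/\tau).$$

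The mean $a'=(1-\beta)a+\beta u_j$ satisfies

$$\|a'\|^2\le\|a\|^2+2\beta\langle a,u_j\rangle+\beta^2\|u_j\|^2\le\|a\|^2+18+36 .$$

As $\|a\|\ge t/2$, it follows that $\|a'\|\le t-\tau+55/t$.

The density of $\mathcal N(a',(1-\beta^2)I)$ is at most $(1-\beta^2)^{-n/2}\le e^9$ times that of $\mathcal N(a',I)$. By the Neyman–Pearson lemma, a set of $\gamma$-measure at most $\Psi(x)$ has $\mathcal N(a',I)$-measure at most $\Psi(x-\|a'\|)$. Therefore

$$\bar\nu_{u_j}(E_j)\le e^9\,\frac{\Psi(\tau-6/\tau-55/t)}{\Psi(\tau)}\le e^9\,\frac{\Psi(\tau-61/\tau)}{\Psi(\tau)}\le C. \qquad ∎$$

*Proof of Theorem 1.* Average Lemma 2 over $j$ and restrict the expectation to the event of Lemma 3. At least one of $\mathrm{Miss}_1,\mathrm{Miss}_2$ occurs in every run, so

$$\mathbb P(u_b\in\Pi,\ \mathrm{Miss}_b)\ge c/H .$$

Lemma 1 now gives $\mathbb E\Delta\ge cn^{3/4}/H-C\sqrt n$. Since $H\le2n^{1/5}$, the first term dominates for large $n$. Hence some admissible instance has regret at least $cn^{3/4}/H$. ∎

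### A.2 Proof of Theorem 2

Algorithm 1 makes $KT\le K\sqrt n$ evaluations. Let $W_T(v)$ be the random weight vector that it produces from the input $v$ when the horizon is $T$. The update does not depend on $k$. So $W_{T+1}(v)$ is obtained by drawing $v'=v+\sqrt\delta z$, computing $W_T(v')$, and performing one more update with $(y_{k-1},y_k)=(v,v')$.

Fix $\theta$ and an index $i$. Define $f_T(v)=\mathbb E\log W_{T,i}(v)$, where the expectation is over the algorithm's randomness. Then

$$-\log(K\sqrt n)\le f_T\le0,\qquad f_0=-\log K .$$

For the analysis only, introduce a slightly cleaner observation $v\sim\mathcal N(\theta,(1-\delta)I)$, and realize the data as $y=v+\sqrt\delta z$. Set

$$w=W_T(y),\qquad x_j=\hat x_{\lambda_j}(y),\qquad L_j=\|x_j-\theta\|^2\in[0,16n].$$

One more update, with the pair $(v,y)$, turns $w$ into $W_{T+1}(v)$.

The vector $\zeta=v-y+\delta(y-\theta)$ has law $\mathcal N(0,\delta(1-\delta)I)$ and is uncorrelated with $y$. It is therefore independent of $(y,w)$. The scores in this extra update are

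$$\ell_j=\delta\big(L_j-\|\theta\|^2\big)-2\langle x_j,\zeta\rangle ,$$

and the update rule gives

$$\log W_{T+1,i}(v)\ge\log(1-\rho)+\log w_i-\log\sum_jw_je^{-\eta(\ell_j-\ell_i)} .$$

Since $\|x_j-x_i\|^2\le16n$, we have $\mathbb E_\zeta\, e^{2\eta\langle x_j-x_i,\zeta\rangle}\le e^{32\eta^2}$. Jensen's inequality, followed by Hoeffding's lemma for $\delta L_j\in[0,16]$, yields

$$\mathbb E_\zeta\log\sum_jw_je^{-\eta(\ell_j-\ell_i)}\le32\eta^2+\log\sum_jw_je^{-\eta\delta(L_j-L_i)}\le64\eta^2-\eta\delta\Big(\sum_jw_jL_j-L_i\Big).$$

Let $\mathcal R_T=\mathbb E[\sum_jw_jL_j-L_i]$ be the regret against index $i$ at horizon $T$. Using $-\log(1-\rho)\le2\rho$, we obtain

$$\eta\delta\,\mathcal R_T\le\mathbb Ef_{T+1}(v)-\mathbb Ef_T(y)+64\eta^2+2\rho. \tag{8}$$

The Kullback–Leibler divergence of the law of $v$ from that of $y$ is $\frac n2(-\delta-\log(1-\delta))\le n\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $1/(2\sqrt n)$. Hence

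$$\mathbb Ef_{T+1}(v)\le\mathbb Ef_{T+1}(y)+\frac{\log(K\sqrt n)}{2\sqrt n}.$$

Insert this into (8) and average over $T=0,\dots,\lceil\sqrt n\rceil-1$. The terms $\mathbb Ef_T(y)$ telescope, and their sum is at most $\log K$. For the best index $i$ and $n\ge4$,

$$\frac\eta n\,\mathrm{Reg}\le\frac{\log K+\frac12\log(K\sqrt n)+2}{\sqrt n}+64\eta^2\le\frac{2\log(Kn)}{\sqrt n}+64\eta^2 .$$

With $\eta=\frac16n^{-1/4}\sqrt{\log(Kn)}$, this gives $\mathrm{Reg}\le(12+\frac{32}3)\,n^{3/4}\sqrt{\log(Kn)}$. ∎

### A.3 Proof of Theorem 3

Let $\theta$ be uniform on the sphere of radius $\sqrt n$. Let $P$ be the orthogonal projection onto its span, and let $z=\langle e,\hat\theta\rangle$. Consider two cases:

$$\text{(A)}\quad g(x)=\tfrac12\|(I-P)x\|^2,\qquad\qquad\text{(B)}\quad g(x)=\tfrac12\|Px\|^2 .$$

Write $y=v+v'$, where $v'$ is the penalized component. Thus $(v,v')=(Py,(I-P)y)$ in case A, and the order is reversed in case B. The optimality conditions for (1) give

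$$\hat x_\lambda(y)=\frac v{1+\mu}+\frac{v'}{1+\mu+\lambda}.$$

Here $\mu\ge0$ is the multiplier of the constraint $x\in\mathcal X$. It depends only on $\|v\|$, $\|v'\|$ and $\lambda$, and it vanishes when $y\in\mathcal X$. Everything the tuner sees is therefore the same function of $(v,v')$ in both cases.

Given their norms, $v$ and $v'$ form a uniformly random orthogonal pair. The norms are $|\sqrt n+z|$ and an independent $\chi_{n-1}$ variable, in one order or the other. Let

$$J=\Big\{|z|\le1,\ \ \big|\|(I-P)y\|-\sqrt n\big|\le1\Big\}.$$

By Stirling's formula, in both cases the law of $(\|v\|,\|v'\|)$ restricted to $J$ has density at least an absolute constant $c_0>0$ on $[\sqrt n-1,\sqrt n+1]^2$. We can thus couple the two experiments so that, with probability at least $4c_0$, the event $J$ holds in both and the tuner returns the same $\hat\lambda$.

Put $s=1/(1+\hat\lambda)$. Let $\Delta_A$ be the excess error over $\lambda=n$ in case A, and $\Delta_B$ the excess error over $\lambda=0$ in case B. When $y\in\mathcal X$,

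$$\Delta_A\ge s^2\|(I-P)y\|^2-1,\qquad \Delta_B=\big(s(\sqrt n+z)-\sqrt n\big)^2-z^2 .$$

The event $y\notin\mathcal X$ has probability at most $e^{-cn}$, and on it both excess errors are at least $-16n$.

On the coupling event, $y\in\mathcal X$ in both cases, and the two nonnegative leading terms sum to at least

$$(s\sqrt n-1)_+^2+\big((1-s)\sqrt n-1\big)_+^2\ge(\sqrt n/2-1)^2\ge n/5 .$$

Hence $\mathbb E\Delta_A+\mathbb E\Delta_B\ge4c_0n/5-O(1)$. In one of the two cases, some $\theta$ has regret at least $cn$. ∎
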